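# Weighted averaging at the boundary of stability of a Gaussian autoregression: a local time law in the real case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time average of the weighted least squares estimator of Chaabane and Fathallah at and near the boundary $\theta=0$ of the stable continuous-time autoregression. At the boundary, the average loses the rate $t$ and the Dickey–Fuller limit. It is almost surely equivalent to an explicit negative multiple of a weighted Brownian local time. The associated quadratic law has a transition at weight exponent $\alpha=1/3$, and the estimator of the noise variance is inconsistent. We then determine the limits and the order of the risk over all $\theta\le0$. The average is efficient exactly when $|\theta|\gg t^{1-2\alpha}$, and a simple change in the averaging restores efficiency everywhere.

**Résumé.** À la frontière de stabilité, le moyennisé de l'estimateur des moindres carrés pondéré obéit à une loi de temps local. Nous décrivons la transition vers le régime gaussien et donnons une moyennisation uniformément efficace.

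*Keywords:* weighting method; unit root; local time; quadratic strong law.

## 1 Introduction

The aim of this work is to find what weighting and averaging do when an autoregression ceases to be stable. Let $B$ be a standard real Brownian motion, and let

$$X_t=\theta\int_0^tX_s\,ds+\sigma B_t,\qquad \theta\le0,\ \sigma>0.\tag{1}$$

The least squares estimator of $\theta$ is $\hat\theta_t=\zeta_t^{-1}\int_0^tX_s\,dX_s$, where $\zeta_t=\int_0^tX_s^2ds$. For $0<\alpha<1$, its weighted version is

$$\tilde\theta_t=\frac1{P_t}\int_0^t\omega_sX_s\,dX_s,\qquad P_t=\int_0^t\omega_sX_s^2ds,\qquad \omega_s=s^{-\alpha/2}\exp\frac{s^{1-\alpha}}{2(1-\alpha)}.$$

We consider the statistics

$$\bar\theta_t=\frac1{t-1}\int_1^t\tilde\theta_s\,ds,\qquad D_t=\int_1^t(\tilde\theta_s-\bar\theta_t)^2ds,\qquad \tilde\sigma_t^2=\frac{4(1-\alpha)}{t^{1-\alpha}}\int_1^t(\tilde\theta_s-\bar\theta_t)^2X_s^2ds.$$

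The integrals start at $1$ because $\tilde\theta_s$ is of order $1/s$ near the origin.

Chaabane and Fathallah [5] introduced these statistics for $1/2<\alpha<1$. Under rate conditions on $\zeta_t/t$, and with $|\theta|$ where they write $\theta$, their results read as follows.

∗ $\bar\theta_t-\theta=O\big((\log\log t/t)^{1/2}\big)$ a.s.

∗ $\dfrac{1-\alpha}{2t^{1-\alpha}}D_t\to|\theta|$ and $\tilde\sigma_t^2\to\sigma^2$ a.s.

Their model allows $\theta=0$, but their arguments need $\zeta_t/t\to\sigma^2/(2|\theta|)$. We ask what the three statistics do at $\theta=0$, and how close to $0$ the average remains as accurate as least squares.

For $\hat\theta_t$ the picture is classical. Its error is of order $\sqrt{1+|\theta|t}/t$, with a limit of Dickey–Fuller type when $\theta t$ is bounded and a Gaussian limit when $\theta t\to-\infty$. See [9, 7, 12] for the discrete-time theory. Near a unit root, Steland [15] treats kernel weights with a window proportional to the horizon. Chambers and Kyriacou [6] combine a fixed number of subsample estimators, and Andrews and Li [1] study a single local window. The efficiency theory of averaging [13, 3] assumes a stable design. Here $\bar\theta_t$ combines about $t^{1-\alpha}$ windows of a null recurrent process, and to our knowledge this case has not been treated.

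The mechanism is as follows. The estimator $\tilde\theta_s$ uses a window of length $h\approx2s^\alpha$. While $|X_s|\gg\sqrt h$, its errors are nearly centred and average out. While $|X_s|\lesssim\sqrt h$, it has a negative bias of order $1/h$. These rare visits to the origin dominate the average, and local time counts them.

Local time limits for integrable functions of the current position are well known [8, 10, 11], and we borrow the Itô–Tanaka argument of [10]. The new work is to reduce a ratio of path functionals to that setting, uniformly in $\theta$, and to compute the constants. Power-weighted local times and their moments are studied by Bertoin [2]. Logarithmic averages of Brownian additive functionals go back to Brosamler [4].

The main results are stated in Section 2. Section 3 gives the tools and Section 4 the proofs. The lemmas are proved in the appendix.

## 2 Statement of the main results

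Throughout, $0<\alpha<1$ and $\beta=(1-\alpha)/2$. The symbol $\Rightarrow$ denotes weak convergence, and $I_0,I_1$ are the modified Bessel functions.

### 2.1 Case $\theta=0$

Let $L$ be the local time of $B$ at $0$, and put $\Lambda_t=\int_0^ts^{-\alpha/2}dL_s$. Define

$$\kappa=\frac{\sqrt{2\pi}}8\int_0^\infty\sqrt{\frac z{I_1(z)}}\,dz\approx1.90,\qquad \kappa'=\frac{\sqrt{2\pi}}{32}\int_0^\infty\Big(1+\frac{z^2}8\Big)\sqrt{\frac z{I_1(z)}}\,dz\approx1.44.$$

**Theorem 2.1.** *Let $\theta=0$.*

1. *Strong approximation. For every $\eta>0$,*
$$\int_1^t\tilde\theta_s\,ds=-\kappa\Lambda_t+o(t^{\beta/2+\eta})\quad a.s.$$
*Moreover, almost surely $\bar\theta_t<0$ for all large $t$.*

2. *Limit law. We have $t^{(1+\alpha)/2}\bar\theta_t\Rightarrow-\kappa\Lambda_1$, where*
$$E\Lambda_1^k=\frac{(k-1)!}{\beta\sqrt\pi\,2^{k/2}}\prod_{j=1}^{k-1}\frac{\Gamma(j\beta)}{\Gamma(j\beta+1/2)},\qquad k\ge1.$$

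3. *Almost sure limit theorem.*
$$\frac1{\log t}\int_2^t\frac{ds}s\,\delta_{\{s^{(1+\alpha)/2}\bar\theta_s\}}\Rightarrow\mathrm{Law}(-\kappa\Lambda_1)\quad a.s.$$

4. *Law of the iterated logarithm.*
$$\limsup_{t\to\infty}\frac{t^{(1+\alpha)/2}|\bar\theta_t|}{\sqrt{2\log\log t}}=\frac\kappa{\sqrt{1-\alpha}}\quad a.s.$$

**Theorem 2.2.** *Let $\theta=0$.*

1. *Quadratic law.*

   *i) If $\alpha>1/3$, then $D_t$ converges a.s. to a finite positive limit.*

   *ii) If $\alpha=1/3$, then $D_t/\log t\to\kappa'/\sqrt{2\pi}$ a.s.*

   *iii) If $\alpha<1/3$, then $t^{-(1-3\alpha)/2}D_t\Rightarrow\kappa'\int_0^1s^{-3\alpha/2}dL_s$.*

2. *The estimator of the noise variance is inconsistent:*
$$\tilde\sigma_t^2\Rightarrow\sigma^2\Big(1+4(1-\alpha)\kappa^2\Lambda_1^2\int_0^1B_s^2ds\Big).$$

### 2.2 Case of arbitrary $\theta\le0$

We now write $\theta=-a$ and let $a\ge0$ depend on the horizon $t$. With $(x)_k=x(x+1)\cdots(x+k-1)$, define for $\nu>0$

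$$b(\nu)=\frac14\int_0^\infty\Big(\sum_{k\ge0}\frac{y^k}{k!\,(2\nu)_k}\Big)^{-1/2}dy-\nu,\qquad \mu_t=\frac1t\int_0^t\frac{b(2as^\alpha)}{2s^\alpha}\,ds.$$

The function $b$ is positive, and we set $b(\infty)=1$, its limit (Lemma 3.4).

**Theorem 2.3.** *Let $t\to\infty$.*

1. *If $at\to c\in[0,\infty)$, then*
$$t^{(1+\alpha)/2}(\bar\theta_t-\theta)\Rightarrow-\kappa\int_0^1s^{-\alpha/2}dL_s^{(c)},$$
*where $L^{(c)}$ is the local time at $0$ of the solution of (1) with parameters $(-c,1)$.*

2. *If $at\to\infty$, then*
$$\bar\theta_t-\hat\theta_t=-\mu_t+o_P\big(\mu_t+\sqrt{a/t}\big).$$
*This gives three further regimes.*

   *i) If $at^\alpha\to0$, then in probability*
   $$\sqrt{t^\alpha/a}\,(\bar\theta_t-\theta)\to-\frac{2\kappa}{(2-\alpha)\sqrt\pi}.$$

   *ii) If $at^\alpha\to c\in(0,\infty]$ and $at^{2\alpha-1}\to0$, then in probability*
   $$t^\alpha(\bar\theta_t-\theta)\to-\frac12\int_0^1b(2cy^\alpha)\,y^{-\alpha}dy.$$

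   *iii) If $at^{2\alpha-1}\to c\in(0,\infty]$, then*
   $$\sqrt{\frac t{2a}}\,(\bar\theta_t-\theta)\Rightarrow\mathcal N\Big(-\frac1{2(1-\alpha)\sqrt{2c}},\,1\Big).$$

Every sequence of parameters has a subsequence in one of these regimes. Hence $\bar\theta_t$ has the efficient limit $\mathcal N(0,1)$ if and only if $|\theta|t^{2\alpha-1}\to\infty$.

**Theorem 2.4.** *Let $e_t(a)=\sqrt{1+at}/t$ be the order of the least squares error.*

1. *Cost of averaging. For all large $t$ and all $a\ge0$,*
$$\|\bar\theta_t-\theta\|_2\asymp e_t(a)\Big(1+\frac{t^{(1-\alpha)/2}}{\sqrt{1+at^\alpha}}\Big),$$
*with constants depending only on $\alpha$.*

2. *A uniformly efficient average. Let $U_s=\int_0^s\omega_r\,dr$ and*
$$\theta_t^\star=\int_1^t\tilde\theta_s\frac{P_s}{U_s}\,ds\Big/\int_1^t\frac{P_s}{U_s}\,ds.$$
*Then $(\theta^\star_t-\hat\theta_t)/e_t(a)\to0$ in probability, uniformly in $a\ge0$.*

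Thus plain averaging loses the factor $t^{(1-\alpha)/2}$ on the whole range $|\theta|\le t^{-\alpha}$. The proof of Theorem 2.2 also shows that replacing $\bar\theta_t$ by $\theta_t^\star$ makes $\tilde\sigma_t^2$ consistent at $\theta=0$.

## 3 The tools of the proofs

By scaling we take $\sigma=1$. Positive constants $C,c_0$ may depend on $\alpha$ and on the exponents involved, but never on $a\ge0$ or $s\ge1$. The exponent $p<\infty$ is arbitrary. Put

$$h_s=2s^\alpha,\qquad n_s=\frac s{h_s},\qquad \tau_s=\frac{n_s}{1-\alpha},\qquad \nu_s=ah_s,\qquad v_s=EX_s^2,\qquad \varepsilon_s=\frac{h_s}{v_s}.$$

Then $d\tau_s=ds/h_s$ and $n_s=s^{2\beta}/2\ge1/2$. Also $1/v_s\asymp a+1/s$, so $\varepsilon_s\asymp\nu_s+1/n_s$.

Introduce the martingales $M_t=\int_0^tX_s\,dB_s$ and $\tilde M_t=\int_0^t\omega_sX_s\,dB_s$, and the processes

$$Z_s=\frac{X_s}{\sqrt{h_s}},\qquad F_s=h_s(\tilde\theta_s-\theta)=\frac{h_s\tilde M_s}{P_s},\qquad G_s=F_s-\frac{h_s\tilde M_s}{EP_s}.$$

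Let $\mathcal G_r=\sigma(X_u,\,u\ge r)$ be the $\sigma$-field of the future.

We need two facts about the weight. L'Hôpital's rule gives $U_s\sim h_s\omega_s$ and $\int_r^\infty ds/U_s\sim1/\omega_r$. So $\varphi_t(r)=\omega_r\int_{r\vee1}^tds/U_s$ satisfies, for every $\delta\in(0,1/2)$,

$$\varphi_t(r)\le C(1+r^{-\alpha/2}),\qquad \varphi_t\to1\ \text{ uniformly on }[\delta t,(1-\delta)t].\tag{2}$$

Since $v$ is increasing and concave and $U_{s/2}/U_s\to0$, we also have

$$c_0U_sv_s\le v_{s/2}(U_s-U_{s/2})\le EP_s\le U_sv_s.\tag{3}$$

**Lemma 3.1.** *For an interval $I$ of length $\ell$, and any starting point of $X$,*
$$\Big\|\Big(\int_IX_r^2dr\Big)^{-1}\Big\|_p\le C\,\frac{1+a\ell}{\ell^2}.$$

For a standard Brownian motion $W$, put

$$Q_x=\int_0^\infty e^{-u}(x+W_u)^2du,\qquad \Xi_x=\frac{x^2-1-Q_x}{2Q_x},\qquad m_j(x)=E\,\Xi_x^j\quad(j=1,2).$$

**Lemma 3.2.** *We have $\|(1+x^2)/Q_x\|_p\le C$ and $\|\Xi_x\|_p\le C/(1+|x|)$. The functions $m_j$ are even and continuous, $|m_j(x)|\le C/(1+x^2)$, and $x^2m_2(x)\to1/2$ as $|x|\to\infty$. Moreover*
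$$\bar m_1:=\int_{\mathbb R}m_1=-\sqrt2\,\kappa,\qquad \bar m_2:=\int_{\mathbb R}m_2=2\sqrt2\,\kappa'.$$

**Lemma 3.3.** *Let $1\le r\le s$ and $R_s=1+|Z_s|$. There are $\mathcal G_r$-measurable variables $F_{s,r}$ and $G_{s,r}$ with the following properties.*

$P_1)$ *If $\nu_s\le1$, then $\|R_sF_s\|_p\le C$ and $\|R_s(F_s-F_{s,r})\|_p\le Ce^{-(s-r)/(4h_s)}$.*

$P_2)$ *For all $a$, $\|G_s\|_p\le C$, $\|G_s-G_{s,r}\|_p\le Ce^{-(s-r)/(4h_s)}$ and $\|F_s-G_s\|_p\le C\sqrt{\varepsilon_s}$.*

$P_3)$ *If $\nu_s\le1$, there is a Brownian motion $W$ independent of $X_s$ such that $\|F_s-\Xi_{Z_s}\|_p\le C\varepsilon_s$.*

**Lemma 3.4.** *The function $b$ is continuous and positive, with $b(\nu)\sim\kappa\sqrt{2\nu/\pi}$ at $0$ and $b(\nu)\to1$ at $\infty$. We have $|EF_s|\le C\min(1,\sqrt{\varepsilon_s})$. If $s\to\infty$ and $as\to\infty$, then $EF_s\sim-b(\nu_s)$.*

**Lemma 3.5.** *Let $V$ be adapted to the filtration of $X$, and suppose that*
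$$\|V_s-E[V_s\mid\mathcal G_r]\|_2\le d_s\,e^{-(s-r)/(4h_s)},\qquad1\le r\le s.$$
*Then $\xi_s=V_s-E[V_s\mid X_s]$ satisfies*
$$E\Big(\int_u^t\xi_s\,d\tau_s\Big)^2\le C\int_u^td_s^2\,d\tau_s,\qquad 1\le u\le t.$$
*If $d_s\le Cn_s^{-\gamma}$ with $\gamma<1/2$, then $\int_1^t\xi_s\,d\tau_s=o(n_t^{1/2-\gamma+\eta})$ a.s. for every $\eta>0$.*

Finally, let $\Phi_j''=2m_j$ with $\Phi_j(0)=\Phi_j'(0)=0$. The derivative $\Phi_j'$ is bounded, and Itô's formula gives

$$\int_1^tm_j(Z_s)\,d\tau_s=\Phi_j(Z_t)-\Phi_j(Z_1)-\int_1^t\frac{\Phi_j'(Z_s)}{\sqrt{h_s}}\,dB_s+\int_1^t\Big(a+\frac\alpha{2s}\Big)Z_s\Phi_j'(Z_s)\,ds.\tag{4}$$

## 4 Proof of the main results

### Proof of Theorem 2.1

**1.** Here $a=0$ and $Z_s\sim\mathcal N(0,n_s)$. We show that for $j=1,2$ and every $\eta>0$,

$$\int_1^tF_s^j\,d\tau_s=\bar m_j\int_1^th_s^{-1/2}dL_s+\mathcal E_j(t),\qquad \mathcal E_j(t)=o(n_t^{1/4+\eta})\quad a.s.\tag{5}$$

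For $p>2$ we have $\|1/R_s\|_p\le Cn_s^{-1/(2p)}$. By $P_1)$ and Hölder's inequality, Lemma 3.5 applies to $V=F^j$ with any $\gamma<1/4$. We may therefore replace $F_s^j$ by $E[F_s^j\mid X_s]$.

By $P_3)$, $\|E[F_s^j\mid X_s]-m_j(Z_s)\|_1\le C/n_s$. Hence

$$\int_1^\infty n_s^{-\eta}\,\big|E[F_s^j\mid X_s]-m_j(Z_s)\big|\,d\tau_s<\infty\quad a.s.,$$

and we may replace $E[F_s^j\mid X_s]$ by $m_j(Z_s)$.

Put $\Psi(x)=\Phi_j(x)-\bar m_j|x|$. By Lemma 3.2, $|\Psi'(x)|\le C/(1+|x|)$ and $|\Psi(x)|\le C\log(2+|x|)$. Tanaka's formula reads $d|Z|=\mathrm{sgn}(Z)\,dZ+h^{-1/2}dL$. Combining it with (4), we get

$$\int_1^tm_j(Z_s)\,d\tau_s-\bar m_j\int_1^t\frac{dL_s}{\sqrt{h_s}}=\Psi(Z_t)-\Psi(Z_1)+\frac\alpha2\int_1^tZ_s\Psi'(Z_s)\frac{ds}s-\int_1^t\frac{\Psi'(Z_s)}{\sqrt{h_s}}\,dB_s.$$

All terms on the right except the last are $O(\log t)$ a.s. Since $E\Psi'(Z_s)^2\le Cn_s^{-1/2}$, the martingale $\int_1^tn_s^{-1/4-\eta}\Psi'(Z_s)h_s^{-1/2}dB_s$ is bounded in $L^2$. Kronecker's lemma then gives (5).

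The case $j=1$ is the strong approximation, because $F_s\,d\tau_s=\tilde\theta_s\,ds$. By Borel–Cantelli along $t=2^k$, eventually $L_t\ge t^{1/2-\eta}$. Thus eventually $\Lambda_t\ge t^{\beta-\eta}$, which gives the sign of $\bar\theta_t$.

**2.** By scaling, $t^{-\beta}\Lambda_t$ has the law of $\Lambda_1$, and the limit law follows. With $s_0=0$, the Markov property gives

$$E\Lambda_1^k=k!\int_{0<s_1<\dots<s_k<1}\prod_{i=1}^k\frac{s_i^{-\alpha/2}\,ds_i}{\sqrt{2\pi(s_i-s_{i-1})}}.$$

Integrating successively in $s_1,\dots,s_k$ gives beta integrals and the stated formula.

**3.** The Brownian scaling flow is ergodic, so $u\mapsto e^{-\beta u}\Lambda_{e^u}$ is stationary and ergodic. Apply Birkhoff's theorem to a countable convergence-determining family of bounded Lipschitz functions, and use part 1.

**4.** By Lévy's theorem, $L$ is the running maximum of a Brownian motion $B'$. Let $f_t(y)=B'_{ty}/\sqrt{2t\log\log t}$, and write $f^*$ for the running maximum of $f$. Then $t^{-\beta}\Lambda_t/\sqrt{2\log\log t}=\phi(f_t)$, where

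$$\phi(f)=\int_0^1y^{-\alpha/2}df^*(y)=f^*(1)+\frac\alpha2\int_0^1y^{-1-\alpha/2}f^*(y)\,dy.$$

The part of the last integral over $[0,\delta]$ is at most $C\delta^\beta$ on the Strassen ball $\{f(0)=0,\ \int f'^2\le1\}$. By the usual law of the iterated logarithm, the same bound holds for its upper limit along $f_t$. The rest of $\phi$ is continuous in the uniform norm.

By Strassen's theorem, $\limsup\phi(f_t)$ is therefore the maximum of $\phi$ on the ball. Since $(f^*)'\le|f'|$, Cauchy–Schwarz bounds this maximum by $(1-\alpha)^{-1/2}$. The bound is attained at $f'(y)=\sqrt{1-\alpha}\,y^{-\alpha/2}$. ∎

### Proof of Theorem 2.2

**1.** We have $D_t=\int_1^t\tilde\theta_s^2ds-(t-1)\bar\theta_t^2$, and the last term tends to $0$ a.s. by Theorem 2.1. Since $\tilde\theta_s^2ds=h_s^{-1}F_s^2d\tau_s$, relation (5) and an integration by parts give

$$\int_1^t\tilde\theta_s^2ds=\kappa'\int_1^ts^{-3\alpha/2}dL_s+O\big(1+t^{(1-5\alpha)/4+\eta}\big)\quad a.s.$$

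i) If $\alpha>1/3$, then $E\int_1^\infty s^{-3\alpha/2}dL_s<\infty$, so the increasing left side converges. Its limit is positive because $\bar\theta_t$ is eventually nonzero.

ii) If $\alpha=1/3$, Birkhoff's theorem and the law of the iterated logarithm give

$$\int_1^t\frac{dL_s}{\sqrt s}=\frac{L_t}{\sqrt t}-L_1+\frac12\int_1^t\frac{L_s}{\sqrt s}\frac{ds}s\sim\frac{EL_1}2\log t=\frac{\log t}{\sqrt{2\pi}}\quad a.s.$$

iii) If $\alpha<1/3$, use scaling and the inequality $(1-5\alpha)/4<(1-3\alpha)/2$.

**2.** We expand the square in $\tilde\sigma_t^2$ and treat the three terms in turn.

The first is $\int_1^t\tilde\theta_s^2X_s^2ds=\int_1^tZ_s^2F_s^2d\tau_s$. By $P_1)$, Lemma 3.5 applies to $V=Z^2F^2$ with $d_s=C$. By $P_3)$ and Lemma 3.2,

$$E[Z_s^2F_s^2\mid X_s]=Z_s^2m_2(Z_s)+O_{L^1}(n_s^{-1/2})\longrightarrow\tfrac12\quad\text{in }L^1.$$

So this term is equivalent in probability to $\tau_t/2=t^{1-\alpha}/(4(1-\alpha))$.

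The cross term involves $\int_1^t\tilde\theta_sX_s^2ds=\int_1^th_sZ_s^2F_s\,d\tau_s$. Lemma 3.5 applies to $V=hZ^2F$ with $d_s=Ch_s\sqrt{n_s}$, for which $\int_1^td_s^2d\tau_s\le Ct^2$. Also $E[Z_s^2F_s\mid X_s]=Z_s^2m_1(Z_s)+O_{L^1}(1)$ is bounded in $L^1$. The integral is thus $O_P(t)$, and its product with $\bar\theta_t$ is $O_P(t^\beta)=o_P(t^{1-\alpha})$.

For the last term, Theorem 2.1 and scaling give

$$t^{\alpha-1}\bar\theta_t^2\int_1^tX_s^2ds\Rightarrow\kappa^2\Lambda_1^2\int_0^1B_s^2ds.$$

Adding the three terms proves the result. ∎

### Proof of Theorem 2.3

**1.** On $[0,t]$, the likelihood ratio of $\theta=-a$ to $\theta=0$ is $\exp(-a\int_0^tX\,dX-a^2\zeta_t/2)$. Under $\theta=0$, by Theorem 2.1 and scaling, this ratio and $t^{(1+\alpha)/2}\bar\theta_t$ converge jointly in law to

$$\Big(\exp\Big(-c\int_0^1B\,dB-\frac{c^2}2\int_0^1B_s^2ds\Big),\ -\kappa\Lambda_1\Big).$$

The first coordinate is the density of the law of (1) with parameters $(-c,1)$. Le Cam's third lemma and $t^{(1+\alpha)/2}a\to0$ give the result.

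**2.** Write

$$S_t=(t-1)(\bar\theta_t-\theta)=H_t+\int_1^tG_s\,d\tau_s,\qquad H_t=\int_1^t\frac{\tilde M_s}{EP_s}\,ds.$$

*The variance of the nonlinear part.* We claim that for all $a\ge0$,

$$\mathrm{Var}\int_1^tG_s\,d\tau_s\le Cn_t.\tag{6}$$

First consider functions $f_s$ with $\|f_s(X_s)\|_2\le C(h_sv_s)^{-1/2}$. For $r\le s$, the correlation of $X_r$ and $X_s$ is $e^{-a(s-r)}\sqrt{v_r/v_s}$. By Gebelein's inequality, it bounds the correlation of any functions of these two Gaussian variables. Therefore

$$\mathrm{Var}\int_1^tf_s(X_s)\,ds\le C\int_1^t\frac{ds}{v_s\sqrt{h_s}}\int_0^s\frac{e^{-a(s-r)}}{\sqrt{h_r}}\,dr\le C\int_1^t\frac{ds}{h_s}\le Cn_t.\tag{7}$$

For the middle step we used Chebyshev's integral inequality for oppositely monotone functions, together with $\int_0^se^{-aw}dw\le2v_s$.

Now write $G_s=\xi_s+m_1(Z_s)+g_s(X_s)$, where $\xi_s=G_s-E[G_s\mid X_s]$. We bound the three contributions.

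- By $P_2)$ and Lemma 3.5, $\xi$ contributes at most $Cn_t$.
- We have $\|g_s(X_s)\|_2\le C\sqrt{\varepsilon_s}$. This follows from $P_2)$ and $P_3)$ if $\nu_s\le1$, and from the boundedness of $\|G_s\|_2$ and $m_1$ otherwise. So (7) applies to $g_s/h_s$.
- For $m_1(Z_s)$ we use (4). The boundary terms and the stochastic integral have second moments at most $Cn_t$. The last integrand has $L^2$ norm at most $Cv_s^{-1}\|Z_s\|_2=C(h_sv_s)^{-1/2}$, so (7) applies to it.

This proves (6).

*The mean.* Since $ES_t=\int_1^tEF_s\,d\tau_s$, Lemma 3.4 gives for all $a\ge0$

$$|ES_t|\le Cn_t\min(1,\sqrt{\nu_t})+C\sqrt{n_t}.\tag{8}$$

It also gives $t\mu_t\asymp n_t\min(1,\sqrt{\nu_t})=\min(n_t,\sqrt{at\,n_t})$.

Suppose $at\to\infty$. Then $\sqrt{n_t}=o(t\mu_t)$, and $EF_s\sim-b(\nu_s)$ uniformly on $[\delta t,t]$. Times $s\le\delta t$ contribute at most $C\delta^{1-\alpha}t\mu_t+C\sqrt{n_t}$ to both $ES_t$ and $t\mu_t$. Hence $ES_t\sim-t\mu_t$.

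*The linear part.* By stochastic Fubini, $H_t=\int_0^t\psi_t(r)X_r\,dB_r$ with $\psi_t(r)=\omega_r\int_{r\vee1}^tds/EP_s$. By (2) and (3),

$$\psi_t(r)^2v_r\le C(a+1/r)\quad(r\ge1),\qquad \psi_t(r)^2v_r\le C(1+a)r^{-\alpha}\quad(r<1).$$

So for all $a\ge0$ and $t\ge2$,

$$EH_t^2\le C(at+\log t).\tag{9}$$

If $at\to\infty$, then (2) and (3) give $\psi_t/(2a)\to1$ uniformly on $[\delta t,(1-\delta)t]$. Using the preceding bounds outside this interval and letting $\delta\to0$, we obtain

$$E(H_t-2aM_t)^2=o(at)+O(\log t).$$

*Conclusion.* When $at\to\infty$, these estimates give

$$S_t=2aM_t-t\mu_t+o_P(\sqrt{at}+t\mu_t).$$

The variable $2a\zeta_t/t$ has mean tending to $1$ and variance at most $2/(at)$. By the martingale central limit theorem, $\sqrt{2a/t}\,M_t\Rightarrow\mathcal N(0,1)$. It also follows that

$$\hat\theta_t-\theta=M_t/\zeta_t=2aM_t/t+o_P(\sqrt{a/t}).$$

This proves the expansion. Finally, $\mu_t=\frac12t^{-\alpha}\int_0^1b(2at^\alpha y^\alpha)y^{-\alpha}dy$. Lemma 3.4 and dominated convergence give i), ii) and iii). ∎

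### Proof of Theorem 2.4

**1.** By (6), (8) and (9),

$$\|\bar\theta_t-\theta\|_2\le C\Big(\sqrt{a/t}+t^{-(1+\alpha)/2}+t^{-\alpha}\min(1,\sqrt{at^\alpha})\Big).$$

Separating the cases $at^\alpha\le1$ and $at^\alpha>1$ shows that this bound has the stated order.

Suppose the lower bound fails along a sequence $(t,a)$ with $t\to\infty$. Pass to a subsequence lying in one of the regimes of Theorem 2.3. There the error, divided by the stated order, stays away from $0$ with probability bounded below. This is a contradiction.

**2.** By Fubini,

$$\theta_t^\star-\theta=\int_0^t\varphi_t(r)X_r\,dB_r\Big/\int_0^t\varphi_t(r)X_r^2\,dr.$$

By (2), $\int_0^t(\varphi_t-1)^2dr=o(t)$. So, uniformly in $a$, the numerator is $M_t+o_{L^2}(\sqrt{tv_t})$ and the denominator is $\zeta_t+o_{L^1}(tv_t)$. We have $\|M_t\|_2\le\sqrt{tv_t}$, and $\|tv_t/\zeta_t\|_p\le C$ by Lemma 3.1. Since $(tv_t)^{-1/2}\asymp e_t(a)$, the result follows. ∎

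## 5 Appendix

### Proof of Lemma 3.1

Suppose first that $a\ell\le1$. By scaling and the Markov property, take $I=[0,1]$ and $a\le1$. Anderson's inequality shows that $P(\int_IX^2\le z)$ is largest when $X$ starts at $0$. In that case $B=X+a\int_0^\cdot X$, so $\int_IB^2\le4\int_IX^2$. The identity $E\exp(-y\int_IB^2)=(\cosh\sqrt{2y})^{-1/2}$ then gives all negative moments.

If $a\ell>1$, cut $I$ into $k=\lceil a\ell\rceil$ equal pieces, with integrals $q_1,\dots,q_k$. Then use $(\sum q_i)^{-1}\le k^{-2}\sum q_i^{-1}$. ∎

### Proof of Lemma 3.2

Let $A_i=\int_0^\infty e^{-u}W_u^i\,du$ for $i=1,2$, so that $A_1\sim\mathcal N(0,1/2)$. Then

$$Q_x=x^2+2xA_1+A_2,\qquad \Xi_x=-\frac{1+2xA_1+A_2}{2Q_x}.$$

Lemma 3.1 and $x^2\le2Q_x+2A_2$ give the two moment bounds. These imply continuity, the bound on $m_2$, and $x\,\Xi_x\to-A_1$ in $L^2$. For $m_1$, note that $E[xA_1/Q_x]=E[xA_1(Q_x^{-1}-x^{-2})]=O(x^{-2})$. Evenness follows from the symmetry of $W$.

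For the integrals we use the Cameron–Martin formula [14, Theorem XI.1.7]. Let $\lambda$ be a nonnegative function, and let $\phi$ be the positive nonincreasing solution of $\phi''=\lambda\phi$ with $\phi(0)=1$. Then

$$E\exp\Big(-\frac12\int_0^\infty(x+W_u)^2\lambda(u)\,du\Big)=\phi(\infty)^{1/2}e^{x^2\phi'(0)/2}.$$

For $\lambda(u)=2ye^{-u}$ and $y=z^2/8$, the solution is $\phi(u)=I_0(ze^{-u/2})/I_0(z)$. With $\rho=I_1(z)/I_0(z)$, this gives

$$\mathcal L(x,y):=Ee^{-yQ_x}=I_0(z)^{-1/2}e^{-x^2z\rho/4}.$$

As a function of $x$, this is $J(y)=2\sqrt{\pi/(zI_1(z))}$ times the density of $\mathcal N(0,2/(z\rho))$. Write $\langle\cdot\rangle$ for the mean under that Gaussian law. From $d\rho/dz=1-\rho/z-\rho^2$ we get

$$g:=x^2+\partial_y\log\mathcal L=x^2\rho^2-\frac{2\rho}z,\qquad \langle g\rangle=0,\qquad \langle g^2\rangle=\frac{8\rho^2}{z^2},\qquad \langle\partial_yg\rangle=\frac{8(1-\rho^2)}{z^2}.$$

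The identities $Q^{-1}=\int_0^\infty e^{-yQ}dy$ and $Q^{-2}=\int_0^\infty ye^{-yQ}dy$ yield

$$2m_1(x)=\int_0^\infty(g-1)\mathcal L\,dy,\qquad 4m_2(x)=\int_0^\infty y\big((g-1)^2+\partial_yg\big)\mathcal L\,dy.$$

Now integrate in $x$. Fubini's theorem applies to the first formula because $\langle|g|\rangle\le4\rho/z\le2$, and to the second by positivity. We obtain

$$\bar m_1=-\frac12\int_0^\infty J\,dy,\qquad \bar m_2=\frac14\int_0^\infty(1+y)J\,dy.$$

Since $J\,dy=\frac{\sqrt\pi}2\sqrt{z/I_1(z)}\,dz$, these are the stated values. ∎

### Proof of Lemma 3.3

Fix $s$ and drop it from the notation. Put $Y_u=X_{s-hu}/\sqrt h$ for $u\le n$, and $Y_u=0$ for $u>n$. Thus $Y_0=Z$, and

$$\|Y_u\|_p\le C\varepsilon^{-1/2},\qquad \|Y_u-Y_w\|_p\le C|u-w|^{1/2}.$$

For a function $f$ supported in $[0,n]$, define

$$q(f)=\int f(u)Y_u^2du,\qquad N(f)=\frac1h\int_0^sf\Big(\frac{s-r}h\Big)X_r\,dB_r,\qquad \|f\|_*^2=\int e^uf(u)^2du.$$

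Call $f$ *admissible* if $f\ge0$, $f\ge c_0$ on $[0,1/4]$, and $\|f\|_*\le C$. For such $f$, put $F(f)=N(f)/q(f)$ and $G(f)=F(f)-N(f)/Eq(f)$.

We have $F_s=F(k)$ and $G_s=G(k)$ for the admissible kernel

$$k(u)=\frac{\omega_{s-hu}}{\omega_s}=\Big(1-\frac un\Big)^{-\alpha/2}\exp\Big\{-\frac n{1-\alpha}\Big(1-\Big(1-\frac un\Big)^{1-\alpha}\Big)\Big\},\qquad u<n.$$

This kernel is at most $(1-u/n)^{-\alpha/2}e^{-u}$, and $|\log k(u)+u|\le C(u+u^2)/n$ for $u\le n/2$. Consequently

$$\|k1_{(\ell,\infty)}\|_*\le Ce^{-\ell/4},\qquad \|k-e^{-\cdot}\|_*\le C/n.\tag{10}$$

The Burkholder and Minkowski inequalities give

$$\|N(f)\|_p\le C\varepsilon^{-1/2}\|f\|_*,\qquad \|q(f)\|_p\le C\varepsilon^{-1}\|f\|_*.\tag{11}$$

For admissible $f$ we have $Eq(f)\ge c_0/\varepsilon$, and $\|1/q(f)\|_p\le C(1+\nu)$ by Lemma 3.1. In particular $\|F_s-G_s\|_p\le C\sqrt\varepsilon$.

**Proof of $P_1)$ and $P_2)$.** *Case $\nu\le1$.* We show that

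$$\|N(f)/R\|_p\le C\|f\|_*,\qquad \|q(f)/R^2\|_p\le C\|f\|_*,\qquad \|R^2/q(f)\|_p\le C,\tag{12}$$

the last for admissible $f$.

The second bound follows from $\|Y_u/R\|_p\le C\sqrt{1+u}$. For the third, integrate $Y_0^2\le2Y_u^2+2(Y_u-Y_0)^2$ over $[0,1/4]$ and use the negative moments of $q(f)$.

For the first, split $f=\sum_jf_j$ with $f_j=f1_{[j,j+1)}$. The variable $R_j=1+|Y_{j+1}|$ is known at the time where the stochastic integral $N(f_j)$ begins. Burkholder's inequality therefore gives

$$\|N(f_j)/R_j\|_{2p}\le C\|f_j\|_{L^2}\le Ce^{-j/2}\|f\|_*.$$

Since $\|R_j/R\|_{2p}\le C\sqrt{1+j}$, we may sum over $j$.

By (11), (12) and Hölder's inequality, the maps $f\mapsto RF(f)$ and $f\mapsto G(f)$ are bounded and Lipschitz from admissible kernels, with the norm $\|\cdot\|_*$, into $L^p$.

*Case $\nu\ge\nu_0$, for a fixed $\nu_0>0$.* We have $\mathrm{Cov}(Y_u^2,Y_w^2)\le e^{-2\nu|u-w|}/(2\nu^2)$. Norms on the second Wiener chaos are equivalent, so $\|q(f)-Eq(f)\|_p\le C\nu^{-3/2}\|f\|_*$. Now

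$$G(f)=-\big(\sqrt\nu\,N(f)\big)\cdot\big(\nu^{3/2}(q(f)-Eq(f))\big)\cdot\frac1{\nu q(f)}\cdot\frac1{\nu Eq(f)}.\tag{13}$$

Each of the four factors is bounded and Lipschitz in every $L^p$, so the same is true of $G(f)$.

In both cases put $\ell=(s-r)/h$. If $\ell\ge1/4$, take $F_{s,r}=F(k1_{[0,\ell]})$ and $G_{s,r}=G(k1_{[0,\ell]})$. These are $\mathcal G_r$-measurable because $dB=dX+aX\,dt$. If $\ell<1/4$, take both to be $0$. Then $P_1)$ and $P_2)$ follow from (10).

**Proof of $P_3)$.** By the Gaussian Markov property, $Y_u/\sinh(\nu(n-u))$ is a martingale on $[0,n/2]$ in the filtration of $Y$. When $\nu=0$, read $Y_u/(n-u)$ instead. The quadratic variation of $Y$ is $u$. By Lévy's characterization,

$$W_u=Y_u-Y_0+\int_0^u\nu\coth(\nu(n-w))\,Y_w\,dw,\qquad u\le n/2,$$

is a Brownian motion independent of $Y_0$. Extend it independently beyond $n/2$.

The drift coefficient is at most $\nu+2/n\le C\varepsilon$, and $\varepsilon u\ge1/2$ for $u\ge n/2$. Hence, for all $u\ge0$,

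$$\|(Y_u-Y_0-W_u)/R\|_p\le C\varepsilon u\sqrt{1+u}.$$

With $f_0(u)=e^{-u}1_{u\le n}$, this gives $\|(q(f_0)-Q_Z)/R^2\|_p\le C\varepsilon$.

Itô's formula applied to $e^{(r-s)/h}X_r^2$ gives

$$F(f_0)=\frac{Z^2-1+e^{-n}}{2q(f_0)}-\frac12+\nu.\tag{14}$$

By (12) and Lemma 3.2, it follows that $\|F(f_0)-\Xi_Z\|_p\le C\varepsilon$. Finally, $\|F(k)-F(f_0)\|_p\le C/n$ by (10) and the Lipschitz property. ∎

### Proof of Lemma 3.4

For $a>0$, extend $B$ to a two-sided Brownian motion and let $X^*$ be the stationary solution of $dX^*=-aX^*dt+dB$. Define $Y^*,q^*,N^*,G^*$ as above, with $X^*$ in place of $X$ and with the kernel $e^{-u}$ on $[0,\infty)$.

We have $Ee^{-yq^*/2}=\det(1+yK)^{-1/2}$, where $K(u,w)=e^{-(u+w)/2-\nu|u-w|}/(2\nu)$. The coefficient of $y^k$ in the Fredholm expansion is

$$\int_{0<u_1<\dots<u_k}\frac{e^{-\sum u_i}}{(2\nu)^k}\prod_{i<k}\big(1-e^{-2\nu(u_{i+1}-u_i)}\big)\,du=\frac1{(2\nu)^kk}\prod_{j=1}^{k-1}\Big(\frac1j-\frac1{j+2\nu}\Big)=\frac1{k!\,(2\nu)_k}.$$

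Thus $b(\nu)=\frac12E[1/q^*]-\nu$. This is positive by Jensen's inequality, since $Eq^*=1/(2\nu)$. Continuity follows by dominated convergence.

As $\nu\to0$, $2\nu$ times the series defining $b$ tends to $\sqrt y\,I_1(2\sqrt y)$. For $\nu\le1/2$ this product is at least $\sum_{k\ge1}y^k/k!^2$. Dominated convergence gives $b(\nu)\sim\kappa\sqrt{2\nu/\pi}$.

As $\nu\to\infty$, put $\Delta=2\nu q^*-1$. Then $E\Delta^2=2/(1+2\nu)$, and the bounds used in (13) give

$$b(\nu)=\nu E\Delta^2-\nu E\frac{\Delta^3}{1+\Delta}=1+O(\nu^{-1/2}).$$

The stationary version of (14) is

$$\frac{N^*}{q^*}=\frac{Y_0^{*2}-q^*}{2q^*}-\frac1{2q^*}+\nu.$$

With $h$ held fixed, the first term on the right is $h/2$ times the derivative in $s$ of the stationary process $\log q^*$. Its mean is therefore zero, and $EG^*=-b(\nu)$.

Now let $\nu\ge\nu_0$ and $n\to\infty$. By (10) and (13), which apply equally to $X^*$, replacing the kernels in $G_s$ and $G^*$ by $k1_{[0,n/2]}$ changes them by $o(1)$ in $L^1$. For $u\le n/2$ we have $\|Y_u^*-Y_u\|_p\le C\nu^{-1/2}e^{-\nu n/2}$. So passing from $X$ to $X^*$ changes each factor in (13) by $O(\sqrt\nu\,e^{-\nu n/2})=o(1)$. Hence $EF_s=EG_s=-b(\nu)+o(1)$, uniformly in $\nu\ge\nu_0$.

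For $\nu\le1$, $P_3)$ gives $EF_s=Em_1(Z_s)+O(\varepsilon)$, where $Z_s\sim\mathcal N(0,1/\varepsilon)$. Together with $\|G_s\|_1\le C$, this proves the uniform bound. If $\nu\to0$ and $\nu n=as\to\infty$, then $\varepsilon\sim2\nu$, and

$$EF_s\sim\bar m_1\sqrt{\varepsilon/(2\pi)}\sim-\kappa\sqrt{2\nu/\pi}\sim-b(\nu).$$

A subsequence argument completes the proof. ∎

### Proof of Lemma 3.5

The Markov property gives $E[\xi_r\mid\mathcal G_r]=0$ and $\|\xi_r\|_2\le d_r$. For $r\le s$, the variable $E[V_s\mid X_s]$ is $\mathcal G_r$-measurable. Hence

$$|E\xi_r\xi_s|=\big|E\,\xi_r\,(V_s-E[V_s\mid\mathcal G_r])\big|\le d_rd_s\,e^{-(1-\alpha)(\tau_s-\tau_r)/4},$$

where we used $(s-r)/h_s\ge(1-\alpha)(\tau_s-\tau_r)$. Young's convolution inequality in the variable $\tau$ gives the first assertion.

For the second, divide $\{2^i\le\tau_s\le2^{i+1}\}$ into intervals of unit $\tau$-length. The first assertion, applied to the dyadic blocks of these intervals (the Rademacher–Menshov argument), bounds the second moment of the maximal partial integral by $C(1+i)^22^{i(1-2\gamma)}$. An incomplete unit interval adds at most the sum over unit intervals of $E(\int|\xi|\,d\tau)^2$, which is $O(2^{i(1-2\gamma)})$. The Borel–Cantelli lemma concludes the proof. ∎
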